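# Minimax Estimation of Sparse Precision Matrices without Eigenvalue Conditions via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error rates for sparse precision matrices are usually proved under eigenvalue bounds, which exclude strong hubs and nearly collinear variables. We determine when such bounds are needed. For Gaussian data with $p$ features and $s$ non-zero partial correlations, we construct a tuning-free positive definite estimate. From $n\gtrsim\log p$ samples, its Kullback–Leibler risk is $O((s+p)\log(np\kappa)/n)$, where $\kappa$ is the condition number. Once $n\gtrsim\sqrt{s+p}$, the condition number disappears from the bound. Matching lower bounds show that the minimax rate has a phase transition at this sample size. For a given graph, the transition is governed by treewidth rather than degree: on a square grid, every estimator has infinite worst-case risk until $n$ is of order $\sqrt p$. The main tools are an optimal transport step, which turns any density estimate into a precision matrix estimate, and a bound on the regularization supplied by symmetry and positive semi-definiteness.

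*Keywords:* Precision matrix, Gaussian graphical models, minimax rate, optimal transport, treewidth.

## 1 Introduction

A sparse precision matrix has two uses. Its zeros describe a partial correlation network, and its values specify a distribution with which new observations can be scored and predicted. This paper concerns the second use when there are far fewer observations than features.

Our starting point is the joint partial regression method of Erickson and Rydén (2025). It regresses each feature on the others while constraining the coefficients to form a symmetric positive semi-definite matrix. They prove a squared Frobenius error of order $(s+p)\log(p)/n$, assuming $p<n$, a bound on the degree, and eigenvalues bounded away from zero and infinity. They also remark that the constraints act as implicit regularization.

These assumptions fail in the settings that motivate such methods. A gene that strongly regulates many others, or a market factor, produces eigenvalues that grow with $p$. We therefore ask whether sparsity and the semi-definite constraint are by themselves enough for the rate $(s+p)\log(p)/n$. Without eigenvalue bounds the Frobenius error has no natural scale, so we use its affine-invariant counterpart, the Kullback–Leibler loss.

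**Related work.** Rates under conditions on the spectrum are given by Rothman et al. (2008) and Cai et al. (2016), among others; see Janková and van de Geer (2018) for a survey. Heinävaara et al. (2016) show that $\ell_1$-penalized methods can fail badly when variables are nearly collinear.

Several results avoid eigenvalue conditions. Giraud (2008) bounds the prediction error of the nodewise regressions, and Misra et al. (2020) recover the graph. For bounded degree, and fixed edge strength in the latter work, both need only order $\log p$ samples. Neither controls the joint distribution. Verzelen (2010) obtains Kullback–Leibler rates when the Cholesky factor is sparse in a known order, in which case the likelihood splits into regressions. For a general known graph, Devroye et al. (2020) find the minimax rate in total variation, which is non-trivial only for $n\gtrsim s+p$.

Another line of work asks how many samples make the maximum likelihood estimate exist (Buhl, 1993; Uhler, 2012; see Bernstein, 2026). Four samples suffice on every planar graph (Gross and Sullivant, 2018). We show that a uniform guarantee of accuracy can require far more.

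Finally, averaged Bayes predictive densities satisfy Kullback–Leibler bounds in great generality (Yang and Barron, 1999; Catoni, 2004), and we use this method. It produces a mixture of Gaussians rather than a precision matrix. For a Gaussian mean, George et al. (2006) relate predictive risk to estimation risk. We know of no earlier comparison of this kind for covariance matrices.

**Contributions.**

- We prove an oracle inequality, with leading constant one, for a positive definite estimate of the precision matrix. It holds for every non-degenerate centered Gaussian distribution. To our knowledge, it is the first such bound for general undirected graphs with $n<p$ and no eigenvalue condition.
- We find the minimax rate jointly in $n$, $p$, $s$ and $\kappa$, including a transition at $n\asymp\sqrt s$. For a fixed graph, the sample size needed for finite risk is polynomially equivalent to the treewidth. For planar graphs it is proportional to the treewidth.
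- We show that, for Gaussian data, any density estimate can be converted into a precision matrix estimate. Each additional observation halves the bound on the difference between their risks.

**Notation.** We write $\Omega\succeq0$ and $\Omega\succ0$ for positive semi-definite and positive definite matrices. The Frobenius norm is $\|\cdot\|_{\rm F}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The diagonal part of $S$ is $\operatorname{diag}S$. The density of $\mathcal N(0,\Omega^{-1})$ is $\phi_\Omega$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 2 The precision matrix and prediction

Let $\Sigma^\star$ be the true covariance matrix and $\Omega^\star$ its inverse. The loss of a density $f$ is $L(f)=\int\phi_{\Omega^\star}\log(\phi_{\Omega^\star}/f)$. The loss of a matrix $\Omega\succ0$ is

$$
L(\Omega)=L(\phi_\Omega)=\tfrac12\big(\operatorname{Tr}(\Sigma^\star\Omega)-\log\det(\Sigma^\star\Omega)-p\big).
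$$

This is the expected excess negative log-likelihood of a new observation. If the eigenvalues of $\Omega$ and $\Omega^\star$ lie in $[1/\kappa,\kappa]$, then $4L(\Omega)$ is within a factor $\kappa^2$ of $\|\Omega-\Omega^\star\|_{\rm F}^2$.

We measure collinearity by

$$
v(\Omega)=\max\Big\{1,\ \frac{\sum_j\Sigma^\star_{jj}\Omega_{jj}}{\operatorname{Tr}(\Sigma^\star\Omega)}\Big\}.
$$

The residual variance in the regression of feature $j$ on the others is $1/\Omega^\star_{jj}$. Thus $v(\Omega^\star)$ is the average variance inflation factor. It is at most $\kappa^2$ under the eigenvalue bounds above.

If $\Sigma^\star$ is drawn from a compactly supported prior and $X$ denotes the data, the posterior expected loss is minimized by $\mathbb E(\Sigma^\star\mid X)^{-1}$. The Bayes risk is therefore

$$
\tfrac12\,\mathbb E\big(\log\det\mathbb E(\Sigma^\star\mid X)-\log\det\Sigma^\star\big).\tag{1}
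$$

For a graph $G$ on $\{1,\dots,p\}$ with $s$ edges, let $\mathcal M_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges. Its dimension is $D=s+p$. The *treewidth* of $G$ is the least $w$ such that $G$ is contained in a chordal graph whose cliques have at most $w+1$ nodes. A *minor* of $G$ is a graph obtained by deleting nodes or edges and contracting edges.

## 3 Proposed method

We split the data into three batches $(x_i)$, $(y_i)$ and $(z_i)$, each of size $N=\lfloor n/3\rfloor\ge3$. The first defines a prior, the second gives a density estimate, and the third turns that density into a matrix.

### 3.1 Regularization by the semi-definite cone

Let $S=N^{-1}\sum_i x_ix_i^\top$. For a graph $G$ and $A\in\{S,\operatorname{diag}S\}$, define

$$
K_{G,A}=\{\Omega\in\mathcal M_G:\ \Omega\succeq0,\ \operatorname{Tr}(A\Omega)\le1\}.
$$

Call $(G,A)$ *admissible* if this set is bounded. This holds almost surely when $A=\operatorname{diag}S$. We will show that it also holds for $A=S$ long before $S$ becomes invertible.

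For an admissible pair, let $\pi_{G,A}$ be the distribution on the positive semi-definite matrices in $\mathcal M_G$ with Lebesgue density

$$
\frac{(1+\operatorname{Tr}(A\Omega))^{-(D+1)}}{\operatorname{vol}(K_{G,A})}.\tag{2}
$$

It has total mass one, since $\int_0^\infty Dt^{D-1}(1+t)^{-D-1}\,dt=1$.

Give the admissible pairs weights $\alpha_{G,A}$ that are proportional to $p^{-2s}$ and sum to one. Since $\sum_Gp^{-2s}=(1+p^{-2})^{p(p-1)/2}<2$, we have $\alpha_{G,A}\ge p^{-2s}/4$. The prior is $\pi=\sum\alpha_{G,A}\pi_{G,A}$.

Let $f_i$ be the Bayes predictive density under $\pi$ after observing $y_1,\dots,y_i$. Let $\bar\Omega_{G,A}$ be the centroid of $K_{G,A}$. Define

$$
\hat f=\frac1N\sum_{i=0}^{N-1}f_i,\qquad
\widehat\Omega_0=\sum_{(G,A)\text{ admissible}}\alpha_{G,A}\,\frac{\bar\Omega_{G,A}}{\sum_iy_i^\top\bar\Omega_{G,A}\,y_i}.\tag{3}
$$

The density $\hat f$ is accurate. The matrix $\widehat\Omega_0$ is only a rough starting value.

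### 3.2 From a density to a precision matrix

Matching the covariance of $\hat f$ is not safe. A mixture component with tiny weight and huge variance hardly affects the loss of the mixture, but can make the loss of the matched Gaussian arbitrarily large.

We instead use the following theorem of Brenier (1991) and McCann (1995, 1997). For positive probability densities $f$ and $\gamma$ on $\mathbf R^p$, there is a finite convex function $\psi$ whose gradient pushes $f$ forward to $\gamma$. Its Hessian exists almost everywhere in the sense of Alexandrov, and satisfies

$$
f(z)=\gamma(\nabla\psi(z))\det\nabla^2\psi(z)\quad\text{for almost every }z.\tag{4}
$$

We call $\psi$ the *potential* from $f$ to $\gamma$. By (4), its Hessian is positive definite almost everywhere. Our estimate is this Hessian, evaluated at a fresh observation.

> **Algorithm 3.1 (Transport estimate).**
>
> **Input:** three batches $(x_i)$, $(y_i)$, $(z_i)$ of size $N$.
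>
> 1. Form the prior $\pi$ from $(x_i)$.
> 2. Compute $\hat f$ and $\widehat\Omega_0$ from $(y_i)$ by (3).
> 3. For $k=1,\dots,N$, let $\psi_k$ be the potential from $\hat f$ to $\mathcal N(0,\widehat\Omega_{k-1})$, and set $\widehat\Omega_k=\nabla^2\psi_k(z_k)$.
>
> **Output:** $\widehat\Omega=\widehat\Omega_N$.

Note that $\widehat\Omega_{k-1}$ is the *covariance* of the target distribution in step 3. The estimate is measurable, because the potential normalized by $\psi(0)=0$ depends continuously on the two densities and its Hessian is a limit of second differences.

**Computational complexity.** The algorithm sums over all graphs and solves transport problems in $\mathbf R^p$. Its purpose is to establish what is statistically possible, and we make no claim of efficiency. The output is positive definite but need not be sparse.

## 4 Theoretical results

We make one assumption.

**Assumption 4.1.** The observations are i.i.d. $\mathcal N(0,\Sigma^\star)$ in dimension $p\ge2$, with $\Sigma^\star\succ0$.

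For a graph $G$ with $s$ edges and treewidth $w$, put

$$
N_0(G)=\min\big\{w+1,\ 4\lceil\sqrt{2(s+p)}\,\rceil\big\}.
$$

**Theorem 4.1.** *Let $n\ge6\log_2p+15$. For every graph $G$ with $s$ edges and every positive definite $\Omega\in\mathcal M_G$, the output of Algorithm 3.1 satisfies*

$$
\mathbb EL(\widehat\Omega)\le L(\Omega)+C\,\frac{(s+p)\log(np\,v(\Omega))}{n}.\tag{5}
$$

*If also $n\ge3N_0(G)$, then*

$$
\mathbb EL(\widehat\Omega)\le L(\Omega)+C\,\frac{(s+p)\log(np)}{n}.\tag{6}
$$

Taking $\Omega=\Omega^\star$ gives the Kullback–Leibler counterpart of the rate of Erickson and Rydén (2025). There is no restriction on the degree, $p$ may greatly exceed $n$, and the constant is absolute. Other choices of $\Omega$ cover matrices that are only approximately sparse.

The next result shows that the distinction between (5) and (6) is necessary. For $2\le\kappa\le\infty$, let $\mathcal R_n(s,\kappa)$ be the minimax risk of matrix-valued estimators over all $\Omega^\star\succ0$ with at most $s$ edges and eigenvalues in $[1/\kappa,\kappa]$.

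**Theorem 4.2.** *Let $p$ exceed an absolute constant, $p\le s\le p^{3/2}$, and $(s/p)\log^2p\le n\le p^2$. Then*

$$
\mathcal R_n(s,\kappa)\asymp
\begin{cases}
\dfrac{s\log(p\kappa)}{n}&\text{if } n\le\sqrt s/3,\\[2ex]
\dfrac{s\log p}{n}&\text{if } n\ge25\sqrt s.
\end{cases}
$$

Thus a polynomially large condition number costs only a constant factor. With no bound on the condition number, the risk drops from infinity to the well-conditioned rate as $n$ increases by a constant factor around $\sqrt s$.

One might expect bounded degree, or knowledge of the graph, to remove this obstruction. Neither does. Let $n^\star(G)$ be the least $n\ge1$ for which the minimax risk over all positive definite $\Omega^\star\in\mathcal M_G$ is finite.

**Theorem 4.3.** *For every graph $G$ with $s$ edges and treewidth $w\ge1$,*

$$
c\,w^{1/10}\le n^\star(G)\le C\min\{w,\sqrt{s+p}\}.
$$

*If $G$ has the $\ell\times\ell$ grid as a minor, then $n^\star(G)\ge\lfloor\ell/4\rfloor$. If $G$ is planar, then $n^\star(G)\asymp w$.*

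The square grid therefore has three different sample size requirements. A constant number of samples makes the maximum likelihood estimate exist. Order $\log p$ samples recover the graph when its partial correlations are bounded away from zero. Estimating the distribution uniformly requires order $\sqrt p$.

Theorem 4.1 rests on two results. The first does not involve sparsity.

**Theorem 4.4.** *Let $f$ be a positive density, let $\Omega_0\succ0$, and let $\psi$ be the potential from $f$ to $\mathcal N(0,\Omega_0)$. For every $\Sigma^\star\succ0$ and $z\sim\mathcal N(0,\Sigma^\star)$,*

$$
\mathbb E\,L\big(\nabla^2\psi(z)\big)\le\tfrac12L(f)+\tfrac12L(\Omega_0).
$$

The second quantifies the regularization supplied by the constraints. Write

$$
\Lambda_{G,A}=\max\Big\{1,\ \sup_{\Omega\in K_{G,A}}\operatorname{Tr}(\Sigma^\star\Omega)\Big\}.
$$

**Theorem 4.5.**

*(a) Let $\mathcal M$ be a $D$-dimensional space of real symmetric $p\times p$ matrices, and let $m=\lceil\sqrt{2D}\,\rceil$. Let $\Xi$ be a $4m\times p$ standard Gaussian matrix. For every $u>0$, with probability at least $1-8p^2/u$,*

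$$
\|\Xi M\|_{\rm F}^2\ge u^{-9}\|M\|_{\rm F}^2\qquad\text{for all }M\in\mathcal M.
$$

*(b) If $A=\operatorname{diag}S$, or if $A=S$ and $N\ge N_0(G)$, then $\mathbb E\log\Lambda_{G,A}\le C\log(Np)$.*

For white data, $M\mapsto\Xi M$ is the design of the joint regression. Symmetry is essential in (a). The matrices with only the first column non-zero form a space of dimension $p$ on which the design is singular until there are $p$ rows. Positive semi-definiteness then turns (a) into (b), whose bound does not depend on $\Sigma^\star$.

## 5 Discussion

For Gaussian data in Kullback–Leibler loss, sparsity alone gives the usual rate once the sample size is of order $\sqrt{s+p}$. Below that size, the cost of ill-conditioning is logarithmic and in general unavoidable.

Several questions remain. We have located the transition only up to a constant factor. For a general graph we determine $n^\star(G)$ only up to a polynomial. It is not always proportional to the treewidth, since bounded-degree expanders have treewidth of order $p$ while $n^\star=O(\sqrt p)$. Theorem 4.4 uses Gaussian integration by parts and does not cover sub-Gaussian data. Finally, we do not know whether a sparse or efficiently computable estimate can satisfy Theorem 4.1.

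## Supplementary material: proof of theoretical results

### A.1 Proof of Theorem 4.4

Combining (4) with integration by parts is the method of Cordero-Erausquin (2002) for Gaussian functional inequalities; see also Serre (2018). Here the expectation is taken under a third distribution, which is neither the source nor the target of the transport.

We may assume $L(f)<\infty$. Put $y=\nabla\psi(z)$ and $H=\nabla^2\psi(z)$. If $z$ had density $f$, then $y^\top\Omega_0^{-1}y$ would be $\chi^2_p$. The Donsker–Varadhan inequality therefore gives

$$
\tfrac14\mathbb E\,y^\top\Omega_0^{-1}y\le L(f)+\log\mathbb E e^{\chi_p^2/4}<\infty .
$$

In particular, $y$ is square integrable.

The distributional Hessian of $\psi$ is a positive semi-definite matrix measure whose absolutely continuous part is $\nabla^2\psi$. Hence, for smooth compactly supported $\chi\ge0$,

$$
\int\chi\,\phi_{\Omega^\star}\operatorname{Tr}(\Sigma^\star\nabla^2\psi)\le-\int\nabla(\chi\phi_{\Omega^\star})^\top\Sigma^\star\nabla\psi .
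$$

Let $\chi$ increase to one with $\nabla\chi\to0$ uniformly. Since $\Sigma^\star\nabla\phi_{\Omega^\star}(z)=-z\phi_{\Omega^\star}(z)$, we obtain

$$
\mathbb E\operatorname{Tr}(\Sigma^\star H)\le\mathbb E\,z^\top y.\tag{7}
$$

By (4),

$$
-\log\det H=-\log f(z)-\tfrac p2\log(2\pi)-\tfrac12\log\det\Omega_0-\tfrac12y^\top\Omega_0^{-1}y,
$$

and every term on the right is integrable. Since $z^\top y-\frac12y^\top\Omega_0^{-1}y\le\frac12z^\top\Omega_0z$,

$$
z^\top y-\log\det H\le-\log f(z)-\log\phi_{\Omega_0}(z)-p\log(2\pi).
$$

The entropy of $z$ is $\frac12(p\log(2\pi)+p+\log\det\Sigma^\star)$. Taking expectations and using (7) gives

$$
\mathbb E\big(\operatorname{Tr}(\Sigma^\star H)-\log\det H\big)\le L(f)+L(\Omega_0)+p+\log\det\Sigma^\star .
$$

This is the claim. ∎

### A.2 Proof of Theorem 4.5

Let $\sigma$ be the least singular value of a $k\times k$ standard Gaussian matrix. Then $\sigma^{-2}\le\sum_i d_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the others. Each $d_i$ is distributed as the modulus of a standard Gaussian variable. A union bound gives

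$$
\mathbb P(\sigma<1/u)\le k^{3/2}/u\ \ \text{(real case)},\qquad
\mathbb P(\sigma^2<1/u)\le k^2/u\ \ \text{(complex case)}.\tag{8}
$$

**Part (a).** The argument is a quantitative version of an idea of Flanders (1962). If one more sample reveals little, then the matrices not yet detected by the samples have their ranges near a common small subspace. The scale $\sqrt{2D}$ is also that of the rank bound of Barvinok (1995) and Pataki (1998).

We may assume $u\ge8p^2$. Pair the rows of $\Xi$ into independent standard complex Gaussian vectors $\zeta_1,\dots,\zeta_{2m}$. For $M\in\mathcal M$ we then have $\sum_t\|M\zeta_t\|^2=\frac12\|\Xi M\|_{\rm F}^2$.

Let $E_1,\dots,E_D$ be an orthonormal basis of $\mathcal M$, and put $J(\zeta)=[E_1\zeta,\dots,E_D\zeta]$. Thus $J(\zeta)a=M\zeta$ when $M=\sum_ia_iE_i$, and $\|J(\zeta)\|\le\|\zeta\|$. Set $\eta=u^{-9}$ and $\Gamma_0=\eta I$. For $1\le t\le m$, define

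$$
\Gamma_t=\Gamma_{t-1}+J(\zeta_t)^*J(\zeta_t),\qquad
B_t=I+J(\zeta_t)\Gamma_{t-1}^{-1}J(\zeta_t)^*,\qquad
V_t=\sum_{k=1}^pJ(e_k)\Gamma_t^{-1}J(e_k)^*.
$$

*Step 1: $\mathbb E\operatorname{Tr}(B_t^{-1}V_t)\le p$.* Condition on $\zeta_1,\dots,\zeta_{t-1}$. Write $\xi=\zeta_t$, $F_k=J(e_k)\Gamma_{t-1}^{-1/2}$ and $F=\sum_k\xi_kF_k$, so that $B_t=I+FF^*$. Let $h_k(\xi)=\operatorname{Tr}(B_t^{-1}F_kF^*)$. This function and its first derivatives are bounded, and

$$
\frac{\partial h_k}{\partial\bar\xi_k}
=\operatorname{Tr}\big(B_t^{-1}F_k(I-F^*B_t^{-1}F)F_k^*\big)
=\operatorname{Tr}\big(B_t^{-1}J(e_k)\Gamma_t^{-1}J(e_k)^*\big).
$$

The second equality uses $I-F^*B_t^{-1}F=(I+F^*F)^{-1}$. Gaussian integration by parts gives $\mathbb E\,\partial h_k/\partial\bar\xi_k=\mathbb E\,\xi_kh_k$. Summing over $k$,

$$
\mathbb E\operatorname{Tr}(B_t^{-1}V_t)=\mathbb E\operatorname{Tr}(B_t^{-1}FF^*)\le p.
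$$

*Step 2: a good event.* Choose $t\le m$ to minimize $\det B_t$. Let $r=\min(m,p)$, and let the columns of $U$ be $r$ leading orthonormal eigenvectors of $B_t$. Put $P=UU^*$ and $Z=[\zeta_{m+1},\dots,\zeta_{m+r}]$. Since $Z$ is independent of $U$, the matrix $U^*Z$ is standard complex Gaussian.

By Step 1, Markov's inequality and (8), the bounds

$$
\max_{i\le m}\operatorname{Tr}(B_i^{-1}V_i)\le u,\qquad
\sum_{i\le2m}\|\zeta_i\|^2\le u,\qquad
\sigma_{\min}(U^*Z)^2\ge1/u
$$

all hold, except with probability at most $(mp+2mp+p^2)/u$. This is at most $8p^2/u$, because $m\le2p$. We work on this event, where in particular $V_t\preceq uB_t$.

The determinants telescope:

$$
\prod_{i\le m}\det B_i=\det(\Gamma_m/\eta)\le(1+u^{10})^D .
$$Since $D\le m^2/2$, we have $\det B_t\le(1+u^{10})^{m/2}$. All eigenvalues of $B_t$ are at least one. Hence all but the $m$ largest are at most $(1+u^{10})^{1/2}\le2u^5$.

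*Step 3: conclusion.* Take $M=\sum_ia_iE_i\in\mathcal M$, normalized so that $\eta\|M\|_{\rm F}^2+\|\Xi M\|_{\rm F}^2=1$. Then $a^*\Gamma_ta\le1$, so $aa^*\preceq\Gamma_t^{-1}$, and

$$
MM^*=\sum_kJ(e_k)aa^*J(e_k)^*\preceq V_t\preceq uB_t .
$$

It follows that $\|(I-P)M\|\le\sqrt2\,u^3$. By symmetry of $M$, also $\|M(I-P)\|\le\sqrt2\,u^3$. Since $\|MZ\|\le1$ and $\|Z\|\le\sqrt u$,

$$
\|MP\|\le\sqrt u\,\|MPZ\|\le\sqrt u\,\big(1+\sqrt2\,u^{7/2}\big).
$$

Therefore $\|M\|\le2u^4$, and $\eta\|M\|_{\rm F}^2\le4p/u\le1/2$. The normalization now gives $\|\Xi M\|_{\rm F}^2\ge\eta\|M\|_{\rm F}^2$, as required.

**Part (b).** Suppose first that $A=S$ and $N\ge4m$, where $m=\lceil\sqrt{2(s+p)}\,\rceil$. Apply (a) to the first $4m$ whitened observations and to the space of matrices

$$
M=(\Sigma^\star)^{1/2}\Omega(\Sigma^\star)^{1/2},\qquad\Omega\in\mathcal M_G.
$$

If $M\succeq0$ is non-zero, then $M\succeq M^2/\|M\|_{\rm F}$. On the event in (a),

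$$
N\operatorname{Tr}(S\Omega)\ge\operatorname{Tr}(\Xi M\Xi^\top)\ge\frac{\|\Xi M\|_{\rm F}^2}{\|M\|_{\rm F}}\ge u^{-9}\|M\|_{\rm F}\ge\frac{\operatorname{Tr}(\Sigma^\star\Omega)}{u^9\sqrt p}.
$$

Thus $\mathbb P(\Lambda_{G,S}>N\sqrt p\,u^9)\le8p^2/u$ for $u\ge1$. Integrating this tail bound proves the claim.

Suppose next that $A=S$ and $N\ge w+1$. Embed $G$ in a chordal graph whose cliques have size at most $w+1$. This graph has at most $p$ maximal cliques. A positive semi-definite matrix supported on a chordal graph is a sum of positive semi-definite matrices supported on its maximal cliques (Agler et al., 1988).

By (8), with probability at least $1-p^{5/2}/u$, we have $NS_{TT}\succeq u^{-2}\Sigma^\star_{TT}$ for every maximal clique $T$. For $u\ge1$, summing over cliques gives $\Lambda_{G,S}\le Nu^2$ on this event. We again integrate the tail bound.

Finally, every $\Omega\succeq0$ satisfies $\Omega\preceq p\operatorname{diag}\Omega$. Hence $\Lambda_{G,\operatorname{diag}S}\le p\,\Lambda_{\varnothing,S}$, where $\varnothing$ is the graph with no edges. This graph has treewidth zero, so the previous case applies. ∎

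### A.3 Proof of Theorem 4.1

Rescaling $\Omega$ so that $\operatorname{Tr}(\Sigma^\star\Omega)=p$ does not increase $L(\Omega)$ or change $v(\Omega)$. We assume this normalization.

Take $A=\operatorname{diag}S$ for (5), and $A=S$ for (6). By Theorem 4.5(b), the pair $(G,A)$ is almost surely admissible. We drop the subscripts $G,A$ and put

$$
b=\log(1/\alpha)+(D+1)\log\big(N\Lambda(2+\operatorname{Tr}(A\Omega))\big).
$$

Let $\mathbb E'$ denote expectation conditional on the first batch.

**The density estimate.** Let $\epsilon=1/(N\Lambda)$ and $\mathcal B=\Omega+\epsilon K$. Since the log-determinant is increasing, every $\Omega'\in\mathcal B$ satisfies

$$
L(\Omega')\le L(\Omega)+\epsilon\Lambda/2=L(\Omega)+1/(2N).
$$

The unknown volume of $K$ cancels in (2), giving

$$
\pi(\mathcal B)\ge\alpha\,\epsilon^D(2+\operatorname{Tr}(A\Omega))^{-(D+1)}.
$$

We now use the standard argument for Bayes mixtures. Convexity of $L$ and the chain rule give the first line below. For the second, restrict the integral to $\mathcal B$ and apply Jensen's inequality:

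$$
\begin{aligned}
N\,\mathbb E'L(\hat f)&\le\sum_{i=0}^{N-1}\mathbb E'L(f_i)
=\mathbb E'\log\frac{\prod_i\phi_{\Omega^\star}(y_i)}{\int\prod_i\phi_{\Omega'}(y_i)\,\pi(d\Omega')}\\
&\le NL(\Omega)+\tfrac12-\log\pi(\mathcal B)\ \le\ NL(\Omega)+b.
\end{aligned}\tag{9}
$$

**The starting value.** For fixed $\Theta\succ0$, the ratio $\sum_iy_i^\top\Theta y_i/\operatorname{Tr}(\Sigma^\star\Theta)$ is a convex combination of $\chi_N^2$ variables. By convexity, its reciprocal has mean at most $1/(N-2)\le1$. Applying this to each term in (3) gives $\mathbb E'\operatorname{Tr}(\Sigma^\star\widehat\Omega_0)\le1$.

By the Minkowski–Radon inequality, a $D$-dimensional convex body $K$ with centroid $\bar\Omega$ contains $\bar\Omega-(\Theta-\bar\Omega)/D$ for every $\Theta\in K$. Our $K$ consists of positive semi-definite matrices, so $\Theta\preceq(D+1)\bar\Omega$. Taking $\Theta=\Omega/\operatorname{Tr}(A\Omega)$ and keeping one term in (3),

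$$
\widehat\Omega_0\succeq\frac{\alpha\,\Omega}{(D+1)\operatorname{Tr}(A\Omega)\sum_iy_i^\top\bar\Omega y_i}.
$$

Moreover, $\mathbb E'\sum_iy_i^\top\bar\Omega y_i\le N\Lambda$. By Jensen's inequality,

$$
\log\det\Omega-\mathbb E'\log\det\widehat\Omega_0\le p\log\frac{(D+1)\operatorname{Tr}(A\Omega)N\Lambda}{\alpha}\le pb .
$$

Together with the trace bound, this gives

$$
\mathbb E'L(\widehat\Omega_0)\le L(\Omega)+pb.\tag{10}
$$

**The transport steps.** The density $\hat f$ is positive, and $z_k$ is independent of $(\hat f,\widehat\Omega_{k-1})$. Applying Theorem 4.4 conditionally $N$ times gives

$$
\mathbb EL(\widehat\Omega)\le(1-2^{-N})\,\mathbb EL(\hat f)+2^{-N}\,\mathbb EL(\widehat\Omega_0).
$$

By (9) and (10),

$$
\mathbb EL(\widehat\Omega)\le L(\Omega)+\big(1/N+p\,2^{-N}\big)\,\mathbb Eb.\tag{11}
$$

So far we have used only $N\ge3$, together with $N\ge N_0(G)$ when $A=S$.

The hypothesis $n\ge6\log_2p+15$ implies $N\ge2\log_2p+4$, and hence $p\,2^{-N}\le1/N$. Also, $\mathbb E\operatorname{Tr}(A\Omega)$ equals $p$ for $A=S$ and is at most $p\,v(\Omega)$ for $A=\operatorname{diag}S$. By Theorem 4.5(b), Jensen's inequality and $\alpha\ge p^{-2s}/4$, the mean $\mathbb Eb$ is at most $CD\log(np)$ in the first case and $CD\log(np\,v(\Omega))$ in the second. ∎

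### A.4 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1, since $v(\Omega^\star)\le\kappa^2$ and $3N_0(G)\le25\sqrt s$ for large $p\le s$. For the lower bounds it suffices to consider finite $\kappa$.

**Lemma A.1.** *Let $\Sigma^\star$ be a uniformly random rotation of an $m\times m$ matrix with $\lfloor m/2\rfloor$ eigenvalues equal to $\kappa$ and the rest equal to $1/\kappa$. For $n<\lfloor m/2\rfloor$, the Bayes risk is at least*

$$
(\lfloor m/2\rfloor-n)\log\frac{\kappa+1/\kappa}{2}.
$$

*Proof.* Let $W$ be the orthogonal complement of the span of the observations. The posterior is invariant under orthogonal maps that fix every observation. The compression of $\mathbb E(\Sigma^\star\mid X)$ to $W$ is therefore $a^{-1}I$ for some $a>0$.

Each eigenspace of $\Sigma^\star$ meets $W$ in dimension at least $r=\lfloor m/2\rfloor-n$. Thus the compression of $\Sigma^\star$ to $W$ has at least $r$ eigenvalues equal to $\kappa$ and at least $r$ equal to $1/\kappa$.

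Passing to the marginals on $W$ can only decrease the Kullback–Leibler divergence. With $g(t)=t-1-\log t\ge0$, the loss of the Bayes rule is therefore at least $\frac r2(g(a\kappa)+g(a/\kappa))$. Minimizing over $a$ gives the claim. ∎

**The term $s\log(\kappa)/n$.** Suppose $n\le\sqrt s/3$. Take $k=\lfloor s/(8n^2)\rfloor\ge s/(16n^2)$ disjoint cliques of size $4n$. They use at most $s$ edges and at most $s/(2n)\le p$ nodes.

Put independent copies of the prior in Lemma A.1 on the cliques, and let the other features be independent standard Gaussians. By (1), the Bayes risks of the blocks add. Since $\kappa\ge2$,

$$
\mathcal R_n(s,\kappa)\ge kn\log\frac{\kappa+1/\kappa}2\ge c\,\frac{s\log\kappa}{n}.
$$

**The term $s\log(p)/n$.** This is a standard application of Fano's inequality. Put $q=\lfloor p/2\rfloor$ and $d=s/p$. Let $B$ be a $q\times q$ matrix with independent entries, equal to $+1$ or $-1$ with probability $d/(2q)$ each, and zero otherwise.

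For a matrix with i.i.d. centered entries, the expected spectral norm is at most a constant times the expected largest Euclidean norm of a row or column (Seginer, 2000). Hence $\mathbb E\|B\|\le C\sqrt{d\log p}$. For large $p$, with probability at least $1/2$, we have $\|B\|\le C\sqrt{d\log p}$ and $B$ has between $3dq/4$ and $2dq\le s$ non-zero entries. Take as prior the law of $B$ conditional on this event, and let

$$
\Omega_B=I+\mu\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad\mu^2=c_1\frac{\log p}{n},
$$

adding an isolated feature if $p$ is odd. Since $n\ge d\log^2p$, the eigenvalues lie in $[1/2,2]$ when $c_1$ is small. Comparison with $\mathcal N(0,I)$ bounds the mutual information between $B$ and the data by $Cn\mu^2s=Cc_1s\log p$.

Fix an estimate. Apply (1) with no data and the uniform prior on $\{\Omega_B,\Omega_{B'}\}$, and use strong concavity of the log-determinant on this range of eigenvalues. The two losses of the estimate sum to at least $c\mu^2\|B-B'\|_{\rm F}^2$. So, for a small absolute $c_2>0$, the set of $B$ at which the loss is at most $c_2\mu^2s$ lies in a Hamming ball of radius $dq/4$.

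Such a ball has at most $(8eq/d)^{dq/4}$ points, each of prior mass at most $2(d/q)^{3dq/4}$. Since $d\le\sqrt p$, its prior mass is at most $\exp(-cs\log p)$. Fano's inequality bounds the probability that any estimator has loss at most $c_2\mu^2s$ by

$$
\frac{Cc_1s\log p+\log2}{cs\log p}.
$$

This is at most $1/2$ for small $c_1$ and large $p$. Therefore $\mathcal R_n(s,\kappa)\ge cs\log(p)/n$. ∎

### A.5 Proof of Theorem 4.3

The upper bound follows from (11) with $A=S$ and $\Omega=\Omega^\star$. It gives a finite bound on the risk, uniform in $\Omega^\star$, as soon as $N\ge\max\{3,N_0(G)\}$.

For the lower bound, regard symmetric matrices as quadratic forms. For a linear space $\mathcal M$ of forms, let $\beta_n(\mathcal M)$ be the supremum of the Bayes risks over compactly supported priors on its positive definite elements. This is a lower bound for the minimax risk. By (1), it is invariant under linear changes of coordinates.

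**Lemma A.2.** *Let $\Theta_0\in\mathcal M$ be positive semi-definite with kernel $W$, and let $\mathcal M|_W$ be the space of restrictions to $W$ of the forms in $\mathcal M$. Then $\beta_n(\mathcal M)\ge\beta_n(\mathcal M|_W)$.*

*Proof.* Fix a compactly supported prior on positive definite $\Theta\in\mathcal M|_W$. Choose a linear right inverse $\iota$ of the restriction map, and put $\Omega_t=\iota(\Theta)+t\Theta_0\in\mathcal M$.

Multiply the components of the observations in $W^\perp$ by $\sqrt t$. In the new coordinates, as $t\to\infty$, the precision matrix converges to $\Theta\oplus\Theta_0|_{W^\perp}$, uniformly on the support of the prior. In particular, $\Omega_t\succ0$ for all large $t$.

The transformed covariance matrices eventually lie in a fixed compact set of positive definite matrices. The Bayes risk (1) therefore converges, by dominated convergence. In the limit, the $W^\perp$ block is independent of the $W$ block and has a known distribution. The limiting risk is thus the Bayes risk of the original prior. ∎

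Taking $\Theta_0(z)=z_j^2$ deletes node $j$. Taking $\Theta_0(z)=(z_j-z_k)^2$ contracts the edge $jk$. Deleting an edge only shrinks the model. Hence $\beta_n(\mathcal M_G)$ does not increase when $G$ is replaced by a minor.

Next we use the triangular grid $T_m$, which Colin de Verdière (1998) used to produce positive semi-definite matrices of large corank on planar graphs. Its nodes are the pairs $(i,j)$ of non-negative integers with $i+j\le m-1$. Its edges are those of the triangles $\{(i,j),(i+1,j),(i,j+1)\}$. The form

$$
\Theta_0(z)=\sum_{i+j\le m-2}(z_{ij}-z_{i+1,j}-z_{i,j+1})^2
$$

belongs to $\mathcal M_{T_m}$. Its kernel $W$ has dimension $m$, since the coordinates with $i+j=m-1$ are free and determine the others. For every real $t$, the kernel contains the vector $z_{ij}=t^i(1-t)^j$.

Suppose that $\sum c_{ij}z_{ij}^2$ vanishes on $W$. By polarization,

$$
\sum_{i,j}c_{ij}(tt')^i\big((1-t)(1-t')\big)^j=0\qquad\text{for all }t,t'\in\mathbf R.
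$$

The image of $(t,t')\mapsto(tt',(1-t)(1-t'))$ has non-empty interior, so every $c_{ij}$ is zero. The $m(m+1)/2$ forms $z_{ij}^2$ are thus linearly independent on $W$, and so span all quadratic forms on $W$. Lemma A.2, followed by Lemma A.1 with $\kappa\to\infty$, gives

$$
\beta_n(\mathcal M_{T_m})=\infty\qquad\text{for }n<\lfloor m/2\rfloor .
$$

The graph $T_m$ is a minor of the $2m\times2m$ square grid: obtain node $(i,j)$ by contracting the edge between $(2i+j,j)$ and $(2i+j+1,j)$. Therefore any graph with an $\ell\times\ell$ grid minor has $n^\star(G)\ge\lfloor\ell/4\rfloor$. Since $n^\star(G)\ge1$, this also gives $n^\star(G)\ge\ell/8$.

A graph of treewidth $w$ has an $\ell\times\ell$ grid minor with $\ell\ge cw^{1/10}$ (Chuzhoy and Tan, 2021). If it is planar, one can take $\ell\ge cw$ (Robertson et al., 1994). This completes the proof. ∎
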